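\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\la}{\lambda}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\DeclareMathOperator{\diag}{diag}

\title{Universality and chaos in homophilous social influence networks with prejudiced agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Friedkin--Johnsen model explains disagreement by the attachment of individuals to their prejudices. If all agents have a susceptibility $\la<1$, its time-varying extension (Proskurnikov et al., 2017) is exponentially stable under every sequence of influence networks. In a social group, however, the network responds to the opinions. In this paper, we show that this feedback can generate arbitrarily complicated dynamics. The agents hold scalar opinions, share one susceptibility $\la$, and weigh each other by one smooth function of the distance between their opinions. This function may be the Gaussian, the standard bump function, or any kernel satisfying a tail condition common to both. Fix $\la\in(0,1)$, a smooth flow on a closed manifold, and a $C^1$ accuracy. For every sufficiently large population, an open set of prejudices yields an attracting invariant manifold on which the model approximates the flow, in slow time, with that accuracy. In particular, the model admits robust chaos with any prescribed number of expanding directions. The initial opinions are taken near the manifold and are not required to equal the prejudices. For $\la=0$ and $\la=1$ the opinions always converge.
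\end{abstract}

\section{Introduction}

Two mechanisms are commonly added to iterative opinion pooling (DeGroot, 1974) to explain persistent disagreement. In the Friedkin--Johnsen (FJ) model, individuals remain attached to their \emph{prejudices} (Friedkin and Johnsen, 1999). In models of \emph{homophily}, they listen mainly to those who think alike (Hegselmann and Krause, 2002). Each mechanism, in its standard form, leads to an equilibrium; see Proskurnikov and Tempo (2018) for a survey.

Proskurnikov et al.\ (2017) extended the FJ model to networks that change during a discussion. They gave conditions for its stability and showed that stability confines the opinions asymptotically to the convex hull of the prejudices. They also observed that a stable model can be made to oscillate by switching the network from outside. This raises the question of what a stable model can do when the opinions themselves drive the network.

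Some combinations of homophily and anchoring are known to be well behaved. Bounded confidence dynamics with totally stubborn agents converge (Chazelle and Wang, 2017), and agents attracted to a common truth approach it (Kurz and Rambau, 2011). Periodic orbits have recently been found for agents with unequal confidence or influence radii (Etesami and Touri, 2026; Hegarty et al., 2026), and for multidimensional opinions under non-Euclidean norms (Proskurnikov and Zabarianska, 2026). The influence systems of Chazelle (2012) can be chaotic and Turing complete. There, each agent has its own discontinuous rule for choosing neighbors, and a small random perturbation, together with some technical conventions, makes the orbits asymptotically periodic.

In this paper, we consider scalar opinions, mutual ties and agents who differ only in their prejudices. For a class of smooth homophily kernels and every susceptibility strictly between $0$ and $1$, we prove that the model is \emph{universal}: any smooth flow on a closed manifold can be approximated on an attracting invariant manifold of a large enough population. The approximation survives small perturbations. To our knowledge, neither universality nor robust chaos has been established for this model.

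A theorem of this kind was proved for competing species by Smale (1976), who could choose the nonlinearities freely. Here the interaction law is fixed, and we choose only the population and its initial state. The general strategy of realizing vector fields on invariant manifolds follows Pol\'a\v cik (1995) and Vakulenko (2000). The new steps are a universality theorem for chains of scalar units with nearest-neighbor coupling, and an embedding of such chains into the opinion axis.

\section{Preliminaries and notation}

Smooth means $C^\infty$. The flow of a vector field $X$ is denoted by $X^t$, the Jacobian of a map $T$ by $\partial T$, and the time derivative by $D$. A matrix is \emph{Schur} if its eigenvalues lie in the open unit disk, and \emph{Hurwitz} if they lie in the open left half-plane.

A compact $C^1$ submanifold $\M\subset\R^n$ without boundary is \emph{normally attracting} for a map $T$ if $T$ restricts to a diffeomorphism of $\M$ and the following holds for some $k\ge1$. At every point of $\M$, the operator induced by $\partial T^k$ on the normal space (the quotient of $\R^n$ by the tangent space) has norm less than $1$ and less than the least singular value of $\partial T^k$ on the tangent space. An invariant manifold of a vector field is normally attracting if it is so for the time-one map.

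We use three standard facts.

\begin{enumerate}
\item[(F1)] \emph{Persistence} (Fenichel, 1971; Hirsch et al., 1977; for non-invertible systems, Bates et al., 1998). A normally attracting manifold $\M$ has a neighborhood $\mathcal U$ such that every sufficiently $C^1$-close system has a normally attracting manifold that is $C^1$-close to $\M$, attracts $\mathcal U$, and contains all compact invariant subsets of $\mathcal U$.

\item[(F2)] \emph{Slow manifolds} (Fenichel, 1979; Nipp and Stoffer, 2013). Consider the smooth system $\dot Y=G(Y,Z)$, $\gamma\dot Z=JZ+H(Y)$, where $J$ is Hurwitz. As $\gamma\to+0$, it has a locally invariant graph over any given ball, tending in $C^1$ to $Z=-J^{-1}H(Y)$. Normal perturbations decay at a rate of order $1/\gamma$. Likewise, consider maps $Y^+=Y+o(1)$, $Z^+=JZ+H(Y)+o(1)$, where $J$ is Schur and the remainders tend to zero in $C^2$ on compact sets. They have locally invariant graphs tending in $C^1$ to $Z=(I-J)^{-1}H(Y)$. Normal perturbations decay geometrically, with ratio bounded away from $1$.

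\item[(F3)] \emph{Center manifolds} (Vanderbauwhede, 1989). Let $A(\delta)$ be smooth in $\delta$, and let $A(0)$ have $r$ zero eigenvalues and all others in the open left half-plane. Let $\mathcal E(\delta)$ be the invariant subspace of the $r$ small eigenvalues, and let $f$ range over a bounded set of polynomial maps of fixed degree. Fix a ball and a finite order of smoothness. For small $\delta,\ve$, the system $\dot y=A(\delta)y+\ve f(y)$ has a locally invariant graph over that ball of $\mathcal E(\delta)$, which is $O(\ve)$ together with its derivatives up to that order. Normal perturbations decay at a rate bounded away from zero.
\end{enumerate}

\section{The Friedkin--Johnsen model with homophily}

Consider $n$ agents with opinions $x_i\in\R$, prejudices $u_i\in\R$ and a common susceptibility $\la\in[0,1]$. The opinions evolve by
\begin{equation}\label{eq.model}
x(k+1)=T(x(k)),\qquad T(x)=\la W(x)x+(1-\la)u,\qquad
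w_{ij}(x)=\frac{\vp(x_j-x_i)}{\sum_l\vp(x_l-x_i)}.
\end{equation}
As in Proskurnikov et al.\ (2017), the initial vector $x(0)$ is independent of $u$. The following condition on the \emph{kernel} $\vp$ is assumed throughout. It says that the tail of $\vp$ decays faster than exponentially and looks locally like a Gaussian.

\begin{assum}\label{as.kernel}
The kernel $\vp\ge0$ is smooth, even, non-increasing on $[0,\infty)$, and positive exactly on $(-R,R)$, where $0<R\le\infty$. Put $\psi=-\ln\vp$. There is $\alpha>1$ such that $\psi''(d)>0$ and $d\,\psi'(d)\ge\alpha\psi(d)>0$ for all $d<R$ close to $R$. With $\sigma=\psi''(d)^{-1/2}$, as $d\uparrow R$ one has $\ln\sigma=o(\psi(d))$, $\sigma\psi'(d)=o(\psi(d))$ and
\begin{equation}\label{eq.parab}
\psi(d+\sigma t)-\psi(d)-\sigma\psi'(d)\,t\longrightarrow t^2/2
\end{equation}
locally uniformly in $t$, together with all derivatives.
\end{assum}

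Direct differentiation verifies this for the Gaussian $e^{-d^2/2}$ and for $\exp(-(1+d^2)^{a/2})$ with $a>1$. It also holds for the smooth bounded confidence kernel equal to $\exp(-1/(1-d^2))$ for $|d|<1$ and to $0$ otherwise.

Along any trajectory, \eqref{eq.model} is a time-varying FJ model with matrices $W(k)=W(x(k))$. For $\la<1$ this linear model is exponentially stable, because a product of $k$ matrices $\la W(\cdot)$ has row sums $\la^k$. The networks are also self-confident and reciprocal:
\begin{equation}\label{eq.recip}
w_{ii}\ge 1/n,\qquad w_{ij}\le n\,w_{ji}.
\end{equation}
In the following elementary cases the opinions converge.

\begin{lem}\label{lem.conv}
Every trajectory of \eqref{eq.model} converges if $\la\in\{0,1\}$. The same holds if the spread $\Delta=\max_iu_i-\min_iu_i$ satisfies $\Delta<R$ and $\la\bigl(1+\Delta\max_{|d|\le\Delta}|\psi'(d)|\bigr)<1$.
\end{lem}

\section{Universality and robust chaos}

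A \emph{target} $(M,X,h)$ consists of a closed smooth manifold $M$, a smooth vector field $X$ on it, and a smooth output $h:M\to\R$. We fix a distance $\mathrm{dist}_{C^1}$ that defines the $C^1$ topology on maps of $M$.

\begin{defn}\label{def.rep}
A map $T$ of $\R^n$ \emph{reproduces the target with accuracy} $\eta>0$ if there are a normally attracting manifold $\M$, a $C^1$ diffeomorphism $\iota:M\to\M$ and an integer $q>1/\eta$ such that
\[
\mathrm{dist}_{C^1}\bigl(\iota^{-1}\circ T^k\circ\iota,\;X^{k/q}\bigr)<\eta,\qquad k=0,1,\ldots,q,
\]
and some affine function of the first coordinate of $\iota$ differs from $h$ by less than $\eta$. For a vector field $V$ the definition is the same, except that $\iota^{-1}\circ V^{qt}\circ\iota$ is compared with $X^t$ for $t\in[0,1]$, and $q$ is any positive number.
\end{defn}

Thus $q$ rounds of discussion correspond to one unit of the target's time, and the opinion of agent~1 displays the output. By (F1), the property is preserved under $C^1$-small perturbations.

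\begin{thm}\label{thm.main}
Let Assumption~\ref{as.kernel} hold and $0<\la<1$. For every target, every $\eta>0$ and all sufficiently large $n$, there is a non-empty open set of prejudice vectors $u\in\R^n$ for which the model \eqref{eq.model} reproduces the target with accuracy $\eta$.
\end{thm}

By persistence, the conclusion also survives sufficiently small differences between the agents' susceptibilities and between their kernels (in $C^1$). A hyperbolic target gives the following consequence.

\begin{cor}\label{cor.chaos}
Let Assumption~\ref{as.kernel} hold, $0<\la<1$ and $j\ge1$. For all sufficiently large $n$, there are constants $c>0$, $\vartheta>1$ and a non-empty open set of pairs $(x(0),u)$ on which $x(k)$ does not converge and $\partial x(k)/\partial x(0)$ has at least $j$ singular values exceeding $c\vartheta^k$ for every $k$.
\end{cor}

If the networks $W(k)$ of such a trajectory are recorded and replayed, an error in $x(0)$ decays at least as fast as $\la^k$. If they are allowed to respond, an infinitesimal error can grow exponentially. This effect is absent for the discontinuous Hegselmann--Krause kernel, where $\partial T=\la W$ away from the switching surfaces.

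These are existence results. The populations constructed below are very large, the motion is slow and of small amplitude, and the open sets are small. We make no claim about typical populations or about the special initial condition $x(0)=u$.

\section{Ladders and their embedding into the model}

In this section, we state the results from which Theorem~\ref{thm.main} is assembled.

\subsection{Universality of ladders}

A \emph{ladder} is a system
\begin{equation}\label{eq.ladder}
\dot Y_a=f_a(Y_a)+\kappa_aY_{a+1}-\kappa_{a-1}Y_{a-1},\qquad a=1,\ldots,N,
\end{equation}
where the $f_a$ are polynomials, $\kappa_1,\ldots,\kappa_{N-1}>0$ and $\kappa_0=\kappa_N=0$. If the $f_a$ are linear, its matrix is called a \emph{ladder matrix}. When neighbors act on each other with equal signs, bounded trajectories of a chain converge (Smillie, 1984). Opposite signs occur in electrical circuits, some of which are chaotic (Chua et al., 1986). Although each link carries only one scalar signal in each direction, the following holds.

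\begin{thm}\label{thm.ladder}
Every target is reproduced by a ladder with any prescribed accuracy.
\end{thm}

The next lemma transfers this property from one system to a larger one.

\begin{lem}\label{lem.red}
Let a smooth vector field $V$ on $\R^N$ reproduce a target with accuracy $\eta$. Then there are a closed ball $B\subset\R^N$ and $\beta>0$ with the following property. A second system reproduces the target with accuracy $\eta$ whenever it has a locally invariant $C^1$ manifold, with coordinates $Y\in B$, on which
\begin{enumerate}[(a)]
\item the dynamics are $\dot Y=\tilde V(Y)$, or $Y^+=Y+\ve\tilde V(Y)$ with $0<\ve<1/\beta$, where $\|\tilde V-V\|_{C^1(B)}<1/\beta$;
\item normal perturbations decay as $O(e^{-\beta t})$, where $t=k\ve$ in discrete time;
\item an affine function of the second system's first coordinate differs from $Y_1$ by less than $1/\beta$.
\end{enumerate}
\end{lem}

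\subsection{Groups and backgrounds}

Agents with equal prejudices and equal opinions stay together. Hence \eqref{eq.model} contains a model of \emph{groups} $g$ with opinions $x_g$ and masses $\mu_g$:
\begin{equation}\label{eq.groups}
x_g^+=\la m(x_g)+(1-\la)u_g,\qquad
m(y)=\frac{\sum_g\mu_g\vp(x_g-y)x_g}{S(y)},\qquad S(y)=\sum_g\mu_g\vp(x_g-y).
\end{equation}
Only the ratios of the masses matter, and for now we allow real masses. Derivatives $m',m'',\ldots$ are taken in $y$ with the groups frozen. The dependence on the groups is given by $\la\,\partial m(y)/\partial x_g=G(y,x_g)\mu_g$, where
\[
G(y,x)=\la\,\Gamma(y,x)/S(y),\qquad \Gamma(y,x)=\vp(x-y)+(x-m(y))\vp'(x-y).
\]
A perturbation of the individual opinions in group $g$ that has zero sum does not change the function $m$ to first order. It is therefore multiplied by $\la m'(x_g)$, which we call the \emph{splitting multiplier} of the group.

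A \emph{background} is a finite family of groups at positions $z_g$, together with \emph{sites} $\xi_1,\ldots,\xi_N$ at which $S>0$. For $\la<1$, the positions $z_g$ form an equilibrium of \eqref{eq.groups} under suitable prejudices. Its Jacobian is
\[
J=\diag\bigl(\la m'(z_g)\bigr)+\bigl(G(z_g,z_{g'})\mu_{g'}\bigr).
\]
Light groups placed at the sites interact both directly and through the background. When $J$ is Schur, their interaction is described by
\begin{gather*}
K=K_0+K_1(I-J)^{-1}K_2,\\
K_0=\bigl(G(\xi_a,\xi_b)\bigr),\qquad K_1=\bigl(G(\xi_a,z_g)\mu_g\bigr),\qquad K_2=\bigl(G(z_g,\xi_b)\bigr).
\end{gather*}

\begin{lem}\label{lem.back}
Let $0<\la<1$. For any integers $N\ge2$, $p\ge1$ and positive numbers $\kappa_1,\ldots,\kappa_{N-1},\beta_1$, there is a background with the following properties.
\begin{enumerate}[(i)]
\item The matrix $J$ is Schur, and $|\la m'(z_g)|<1$ for all $g$.
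\item At every site, $\la m'(\xi_a)=1$ and $m^{(l)}(\xi_a)=0$ for $2\le l\le p$. The map from the masses to the $Np$ numbers $m^{(l)}(\xi_a)$, $1\le l\le p$, is a submersion at the given masses.
\item For some positive diagonal matrices $U$ and $\bar U$, the matrix $\tilde K=UK\bar U$ has $\tilde K_{a,a+1}=-\tilde K_{a+1,a}=\kappa_a$ and $\tilde K_{aa}>\beta_1$. Its other entries are less than $1/\beta_1$ in modulus.
\end{enumerate}
\end{lem}

The opposite signs in (iii) have a simple origin. The group at each site listens mainly to heavier groups that lie just beyond the next site. Attention paid to either adjacent site therefore lowers its opinion. When the left neighbor moves right, it receives more attention; when the right neighbor moves right, it receives less.

\section{Proofs}

\subsection{Proofs of Lemmas~\ref{lem.conv} and \ref{lem.red}}

\emph{Proof of Lemma~\ref{lem.conv}.} The case $\la=0$ is trivial. For $\la=1$, averaging iterations whose diagonal entries are bounded below and whose ratios $w_{ij}/w_{ji}$ are bounded converge (Touri and Nedi\'c, 2014), so \eqref{eq.recip} suffices.

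In the last case, the largest distance from an opinion to $[\min u_i,\max u_i]$ shrinks by the factor $\la$ at each step. A slightly enlarged cube is thus invariant and absorbing. The absolute sum of row $i$ of $\partial T$ is at most
\[
\la\Bigl(1+2\sum\nolimits_jw_{ij}\,|x_j-(Wx)_i|\,|\psi'(x_j-x_i)|\Bigr).
\]
A mean absolute deviation is at most half the range, so $T$ is a contraction of this cube. $\blacksquare$

\medskip
\emph{Proof of Lemma~\ref{lem.red}.} Let $B$ contain the manifold $\M$ of $V$ in its interior, and let $q_0$ be the time scale of $V$ in Definition~\ref{def.rep}. In continuous time, (F1) gives a normally attracting manifold $\M'$ of $\tilde V$ close to $\M$.

In discrete time, put $g=\mathrm{id}+\ve\tilde V$ and $q=\lceil q_0/\ve\rceil$. As $\beta\to\infty$, the iterates $g^k$, $k\le q$, become uniformly $C^1$-close to $V^{q_0k/q}$ near $\M$, by convergence of the Euler scheme and its variational equation. By (F1), $g^q$ has a normally attracting manifold $\M'$ close to $\M$. The nearby set $g(\M')$ is also invariant under $g^q$, so it lies in $\M'$. Hence $g(\M')=\M'$.

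In both cases, the strict inequalities of Definition~\ref{def.rep} hold for large $\beta$, since composition and inversion are continuous in the $C^1$ topology. In the state space of the second system, the linearization normal to $\M'$ is block triangular. One block is normal to $\M'$ within $B$, and the other is controlled by (b). Tangential rates are bounded independently of $\beta$. Thus $\M'$ is normally attracting in the whole space when $\beta$ is large. $\blacksquare$

\subsection{Proof of Theorem~\ref{thm.ladder}}

We start with an algebraic lemma. Fix an integer $\omega\ge1$. Let $\mathcal A_j$ be the algebra of symmetric polynomials in $s_1,\ldots,s_j$ modulo terms of degree greater than $\omega$. For a power series $t(s)$, put
\[
[t]_j=t(s_1+\dots+s_j)\,t(s_1)\cdots t(s_j)\in\mathcal A_j .
\]

\begin{lem}\label{lem.tail}
For any $p\ge1$ there is a Hurwitz ladder matrix $A'$ such that the entries $t_a(s)$ of the first column of $(sI-A')^{-1}$ satisfy $t_a(0)\ne0$, and the elements $[t_a]_j$ span $\mathcal A_j$ for each $j=1,\ldots,p$.
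\end{lem}

\begin{proof}
Fix $j$ and put $g_\tau=[(1+\tau s)^{-1}]_j$ for $\tau>0$. The span of all finite products of these elements is a unital subalgebra of $\mathcal A_j$. Being finite-dimensional, it contains the inverses
\[
g_\tau^{-1}=(1+\tau E_1)(1+\tau E_1+\dots+\tau^jE_j),
\]
where the $E_l$ are the elementary symmetric polynomials. It therefore contains the coefficients of this polynomial in $\tau$, including $2E_1$ and $E_l+E_1E_{l-1}$ for $2\le l\le j$. By induction it contains every $E_l$, so it equals $\mathcal A_j$.

Suppose that the partial products $g_{\tau_1}\cdots g_{\tau_a}$ of a finite sequence span a proper subspace. The last of them is invertible, so its product with some further finite product lies outside this subspace. Appending these factors enlarges the span. Repeating this for $j=1,\ldots,p$ gives one sequence $\tau_1,\tau_2,\ldots$ whose partial products span each $\mathcal A_j$.

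Let $A'$ have diagonal entries $-1/\tau_a$ and all couplings equal to $\kappa>0$. Its symmetric part is negative definite, so it is Hurwitz. By Cramer's rule,
\[
t_a(s)=(-\kappa)^{a-1}\det(sI-A'_{>a})/\det(sI-A'),
\]
where $A'_{>a}$ is the principal submatrix with indices greater than $a$. Thus $t_a(0)\neq0$, and $t_a(s)/t_a(0)\to\prod_{l\le a}(1+\tau_ls)^{-1}$ as $\kappa\to0$. Spanning is an open condition, so any small $\kappa$ will do.
\end{proof}

\emph{Step 1: a scalar equation.} Let $\ell=2\dim M+1$ and let $\mathcal L$ denote differentiation along $X$. For generic pairs $(X,h)$, the map $\iota=(h,\mathcal Lh,\ldots,\mathcal L^{\ell-1}h)$ is an embedding (Takens, 1981, Theorem~3). Since the accuracy is arbitrary, we may assume this for our target. Choose a smooth $F_0$ with $F_0\circ\iota=\mathcal L^\ell h$. The equation $y^{(\ell)}=F_0(y,\ldots,y^{(\ell-1)})$ then carries the target flow on $\M=\iota(M)$.

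To make $\M$ normally attracting, we use a weighted Gramian, as in Cheng (1979). Add an input $v$ to the right-hand side and linearize along a trajectory in $\M$. The result is a chain of integrators with state feedback, so it is controllable on every interval. The same holds for its quotient $\dot e=A(t)e+b(t)v$ on the normal spaces. Let $\Phi$ be the transition operator of this quotient, and for large $\beta$ put
\[
Q(t)=\int_t^\infty e^{-2\beta(\tau-t)}\Phi(t,\tau)b(\tau)b(\tau)^\top\Phi(t,\tau)^\top d\tau .
\]
This form is positive definite and depends only on the current point of $\M$, continuously. It satisfies $\dot Q=AQ+QA^\top+2\beta Q-bb^\top$. Hence the feedback $v=-\frac12b^\top Q^{-1}e$ gives $D(e^\top Q^{-1}e)=-2\beta\, e^\top Q^{-1}e$.

Add to $F_0$ a smooth function that vanishes on $\M$ and whose differential there is uniformly close to this feedback. The tangential dynamics do not change, so $\M$ is normally attracting if $\beta$ is large. By (F1), we can now replace the right-hand side by a $C^1$-close polynomial $F$. Thus $y^{(\ell)}=F(y,\ldots,y^{(\ell-1)})$ reproduces the target with accuracy $\eta$.

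\medskip
\emph{Step 2: raising the order.} The \emph{weight} of a monomial $y^{(i_1)}\cdots y^{(i_j)}$ is $i_1+\dots+i_j$. Let $p,\omega\ge1$ bound the degrees and weights in $F$, and fix $r>\max(\ell,2\omega)$. Consider the equation $(1+\gamma D)^{r-\ell}y^{(\ell)}=F$. The variables $Z_i=(1+\gamma D)^iy^{(\ell)}$, $0\le i<r-\ell$, satisfy $\gamma\dot Z_i=Z_{i+1}-Z_i$, where $Z_{r-\ell}$ stands for $F$. By (F2) and Lemma~\ref{lem.red}, this equation reproduces the target with accuracy $\eta$ for small $\gamma$. Fix such a $\gamma$. After rescaling $F$, the equation reads
\begin{equation}\label{eq.scalar}
P(D)y=F(y,\ldots,y^{(\ell-1)}),
\end{equation}
where $P$ is monic of degree $r$. The weights in $F$ are now less than half the order.

\medskip
\emph{Step 3: the linear part of the ladder.} The operator $(x+y)(\partial_x-\partial_y)$ on binary forms of degree $r-1$ is nilpotent, since it is a derivation that kills $x+y$ and maps $x-y$ to $2(x+y)$. It acts on monomials by
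\[
x^iy^j\mapsto(i-j)x^iy^j+i\,x^{i-1}y^{j+1}-j\,x^{i+1}y^{j-1}.
\]
Rescaling the basis gives a nilpotent $r\times r$ ladder matrix, which we call the \emph{core}.

The characteristic polynomials of the leading submatrices of a ladder matrix satisfy $P_a=(s-A_{aa})P_{a-1}+\kappa_{a-1}^2P_{a-2}$. Euclid's algorithm therefore recovers the entries smoothly from $(P_r,P_{r-1})$. Keeping $P_{r-1}$ fixed, we obtain a smooth family of cores with any monic characteristic polynomial $P_r$ close to $s^r$.

Append the matrix $A'$ of Lemma~\ref{lem.tail} to the core through a coupling $\kappa_r$, and index its rows and the functions $t_a$ by $a=r+1,\ldots,N$. The factor of the full characteristic polynomial that carries the $r$ small roots depends smoothly on $(P_r,\kappa_r)$, and equals $P_r$ when $\kappa_r=0$. By the implicit function theorem, for a fixed small $\kappa_r>0$ it can be made any monic polynomial close to $s^r$. We obtain ladder matrices $A(\delta)$, smooth in $\delta$ near $0$, for which this factor is $P^\delta(s)=\delta^rP(s/\delta)$. The remaining eigenvalues lie in the open left half-plane.

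\medskip
\emph{Step 4: the center manifold.} Consider the ladder $\dot Y=A(\delta)Y+\ve f(Y)$, where $f(Y)=(f_a(Y_a))$ and the $f_a$ have degree at most $p$ and bounded coefficients. A ladder matrix is observable from $Y_1$. Hence $z_i=(A(\delta)^iY)_1$, $0\le i<r$, are coordinates on $\mathcal E(\delta)$, in which $A(\delta)$ acts as the companion matrix $C$ of $P^\delta$. Write $Y_a=\sum_ic_{ai}z_i$ on $\mathcal E(\delta)$, and let $\Pi$ be the spectral projection onto $\mathcal E(\delta)$ in these coordinates. By (F3), the reduced equation is
\[
\dot z=Cz+\ve\,\Pi\Bigl(f_a\bigl({\textstyle\sum_i}c_{ai}z_i\bigr)\Bigr)_a+O(\ve^2),
\]
with the remainder estimated in $C^{r+1}$. Let $e_0^\top z=z_0$, and define vectors of polynomials $c(s)$ and $b(s)$, smooth in $\delta$, by
\[
c_a(s)=\sum\nolimits_ic_{ai}s^i,\qquad b(s)^\top=P^\delta(s)\,e_0^\top(sI-C)^{-1}\Pi .
\]
Put $y=z_0$, so that $Y_1=y+O(\ve)$. The derivatives $y^{(i)}=z_i+O(\ve)$, $i<r$, are also coordinates on the center manifold. Differentiating $r$ times and using $P^\delta(C)=0$, we get
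\begin{equation}\label{eq.center}
P^\delta(D)y=\ve\sum\nolimits_ab_a(D)\,f_a\bigl(c_a(D)y\bigr)+O(\ve^2).
\end{equation}
On the right, derivatives of order $r$ or more are eliminated by the relation $P^\delta(D)y=0$. The remainder is $O(\ve^2)$ in $C^1$ as a function of $(y,\ldots,y^{(r-1)})$.

\medskip
\emph{Step 5: the terms of low weight are arbitrary.} Consider the linear map that sends $(f_a)$ to the part of the sum in \eqref{eq.center} of weight at most $\omega$, computed before the elimination. We claim that for small $\delta$ it is onto the polynomials of degree at most $p$ and weight at most $\omega$. It suffices to prove this for $\delta=0$.

For $\delta=0$, the definitions give $(sI-A)c(s)\equiv0$ and $b(s)^\top(sI-A)\equiv0$ modulo $s^r$. Solve the equations with indices $a>r$. Since $A'^\top$ is obtained from $A'$ by conjugation with $\diag((-1)^a)$, we find
\[
c_a\equiv\pm\kappa_r\,c_r\,t_a,\qquad b_a\equiv\pm\kappa_r\,b_r\,t_a\pmod{s^r},\qquad a>r.
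\]
The vectors $c(0)$ and $b(0)$ are non-zero right and left null vectors of a ladder matrix, so their last entries are non-zero. Hence $c_r(0)b_r(0)\ne0$.

We now use the symbolic notation of Gel'fand and Dikii (1975). Identify $y^{(i_1)}\cdots y^{(i_j)}$ with the average of $s_1^{i_1}\cdots s_j^{i_j}$ over permutations of the variables. Weight becomes degree, and $D$ becomes multiplication by $s_1+\dots+s_j$. For $a>r$, the image of $b_a(D)(c_a(D)y)^j$ in $\mathcal A_j$ is
\[
\pm\kappa_r^{j+1}\,b_r(s_1+\dots+s_j)\,c_r(s_1)\cdots c_r(s_j)\cdot[t_a]_j .
\]
Up to sign, the factor in front of $[t_a]_j$ is invertible and independent of $a$. By Lemma~\ref{lem.tail}, these elements span $\mathcal A_j$ for $1\le j\le p$. Constants are obtained because $b_N(0)\ne0$. This proves the claim.

\medskip
\emph{Step 6: rescaling.} Let $F_{(i)}$ be the part of $F$ of weight $i$. By Step~5, we can choose the $f_a$, with coefficients bounded as $\delta\to0$, so that the part of weight $i$ of the sum in \eqref{eq.center} is $\delta^{\omega-i}F_{(i)}$ for every $i\le\omega$. Put $\ve=\delta^{r-\omega}$ and pass to the slow time $\delta t$.

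A term of weight $i$ acquires the factor $\delta^i$. The elimination respects this rule, because $P^\delta(\delta s)=\delta^rP(s)$. After division by $\delta^r$, equation \eqref{eq.center} becomes
\[
P(D)y=\ve\delta^{-r}\bigl(\delta^\omega F+O(\delta^{\omega+1})\bigr)+O(\ve^2\delta^{-r})
=F+O(\delta)+O(\delta^{r-2\omega}).
\]
Since $r>2\omega$, this tends to \eqref{eq.scalar} in $C^1$ on any given ball. In the slow time, the normal decay rate is of order $1/\delta$. Lemma~\ref{lem.red} completes the proof. $\blacksquare$

\subsection{Proof of Lemma~\ref{lem.back}}

We let a spacing $L$ tend to $R$, and put $\Psi=\psi(L)\to\infty$ and $\sigma=\psi''(L)^{-1/2}$. By Assumption~\ref{as.kernel}, the numbers $L$, $\sigma$, $1/\sigma$ and $\psi'(L)$ are at most $e^{o(\Psi)}$. Moreover, $L\psi'(L)\to\infty$ and $\sigma/L\le\sigma\psi'(L)/(\alpha\Psi)\to0$. For fixed integers $k$ and $l\ge0$,
\begin{equation}\label{eq.decay}
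\bigl|\vp^{(l)}(kL+O(\sigma))\bigr|\le e^{-(|k|^\alpha+o(1))\Psi},\qquad
\vp(L+O(\sigma))=e^{-(1+o(1))\Psi}.
\end{equation}
Indeed, the assumption gives $|\vp^{(l)}(d)|\le\vp(d)^{1-o(1)}$ as $d\uparrow R$. In particular $\vp^{(l)}$ is bounded, which covers $k=0$. The case $|k|=1$ follows from \eqref{eq.parab}. For $|k|\ge2$, use $\psi(d)\ge(d/L)^\alpha\Psi$ for $L\le d<R$, and $\vp(d)=0$ for $d\ge R$.

\medskip
\emph{The construction.} Let $t_j$ and $\nu_j>0$, $j=1,\ldots,p+2$, be the nodes and weights of the Gauss quadrature for a normal law with variance $1/\la$. Put $\chi(t)=\ln\sum_j\nu_je^{t_jt}$. The quadrature matches the moments, and hence the cumulants, up to order $p+1$. Thus
\begin{equation}\label{eq.cum}
\chi''(0)=1/\la,\qquad\chi^{(l+1)}(0)=0\quad(2\le l\le p).
\end{equation}
A common shift of the nodes does not change $\chi''$, and $\chi''(t)\to0$ as $t\to+\infty$. We take the mean of the normal law so large that $t_j>0$ and $\la\chi''(t_j)<1$ for all $j$.

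The sites are $\xi_a=aL$. For $a=2,\ldots,N+1$, \emph{camp} $a$ consists of $p+2$ groups with positions and masses
\[
z_{aj}=aL+\sigma t_j,\qquad \mu_{aj}=\nu_{aj}\,e^{(a-1)\alpha\Psi}/\vp(L+\sigma t_j),
\]
where the parameters $\nu_{aj}$ are close to $\nu_j$. Camp $N+2$ is a single group, the \emph{anchor}, at $(N+2)L$ and of mass $e^{(N+1)\alpha\Psi}/\vp(L)$.

Let $y=aL+\sigma t$, where $1\le a\le N+1$ and $t$ is bounded. By \eqref{eq.decay}, a group in camp $a+k$ contributes at most
\[
e^{a\alpha\Psi}\exp\bigl(-(|k|^\alpha-1-\alpha(k-1)+o(1))\Psi\bigr)
\]
to $S(y)$ and to each of its derivatives. By strict convexity, $|k|^\alpha-1-\alpha(k-1)>0$ for $k\ne1$. So camp $a+1$ dominates by a factor exponential in $\Psi$, and $S(y)=e^{(a\alpha+o(1))\Psi}$.

For $a\le N$, formula \eqref{eq.parab} shows that the contributions of the groups of camp $a+1$ are proportional to $\nu_{a+1,j}\,e^{t_jt+o(1)}$. Therefore
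\begin{equation}\label{eq.local}
\frac{m(aL+\sigma t)-(a+1)L}{\sigma}\longrightarrow\frac{d}{dt}\ln\sum\nolimits_j\nu_{a+1,j}\,e^{t_jt},\qquad a\le N,
\end{equation}
together with all derivatives in $t$ and in the parameters. At the positions of camps $N+1$ and $N+2$ the anchor alone dominates, so $m'\to0$ there.

\medskip
\emph{Property (ii).} By the Vandermonde determinant, the $p+2$ weights correspond bijectively and linearly to the moments of orders $0,\ldots,p+1$. The map from the weights to the cumulants of orders $2,\ldots,p+1$ is thus a submersion. By \eqref{eq.local}, the map $(\nu_{aj})\mapsto(\sigma^{l-1}m^{(l)}(\xi_a))$ converges in $C^1$ to a product of $N$ such maps. In view of \eqref{eq.cum} and the implicit function theorem, (ii) holds exactly for $L$ close to $R$ and suitable $\nu_{aj}=\nu_j+o(1)$. We fix these values.

\medskip
\emph{Property (i).} Each number $\la m'(z_g)$ tends either to some $\la\chi''(t_j)\in(0,1)$ or to $0$. Put $\theta_g=\mu_g/S(z_g)$. Then $\theta_g\to1/\vp(0)$ for the anchor, and $\theta_g=e^{-(\alpha-1+o(1))\Psi}$ for all other groups. If $x-y=kL+O(\sigma)$, where $x,y$ are sites or group positions, then \eqref{eq.decay} gives
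\begin{equation}\label{eq.gamma}
|\Gamma(y,x)|\le e^{-(|k|+o(1))\Psi}.
\end{equation}
The matrix $J$ is similar to
\[
\hat J=\diag(\mu_g)\,J\,\diag(\mu_g)^{-1}=\diag\bigl(\la m'(z_g)\bigr)+\bigl(\la\theta_g\Gamma(z_g,z_{g'})\bigr).
\]
In the last term, the anchor's diagonal entry tends to $\la$ and all other entries tend to $0$. So $\hat J$ tends to a diagonal matrix with entries in $[0,1)$, which proves (i).

\medskip
\emph{Property (iii).} Put $\hat K_{ab}=S(\xi_a)K_{ab}/\la$, so that
\begin{equation}\label{eq.khat}
\hat K_{ab}=\Gamma(\xi_a,\xi_b)+\la\sum\nolimits_{g,g'}\Gamma(\xi_a,z_g)\,(I-\hat J)^{-1}_{gg'}\,\theta_{g'}\,\Gamma(z_{g'},\xi_b).
\end{equation}
Entries of $\hat J$ between camps $k$ apart obey the bound in \eqref{eq.gamma}. So do the entries of $(I-\hat J)^{-1}$: the determinant is bounded away from zero, and each term of the relevant cofactor contains a product along a walk from $g$ to $g'$.

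If $g'$ lies in camp $c$, its term in \eqref{eq.khat} is thus at most $\theta_{g'}e^{-(|a-c|+|c-b|+o(1))\Psi}$. For $c\le N+1$ the factor $\theta_{g'}$ is exponentially small. For $c=N+2$ we have $|a-c|+|c-b|\ge|a-b|+4$. Hence the sum in \eqref{eq.khat} is $O(e^{-(|a-b|+c_0)\Psi})$ for some $c_0>0$.

The direct terms are $\Gamma(\xi_a,\xi_a)=\vp(0)$ and
\[
\Gamma(\xi_a,\xi_{a\pm1})=\vp(L)\bigl[1\pm(m(\xi_a)-\xi_{a\pm1})\psi'(L)\bigr].
\]
Since the nodes are positive, \eqref{eq.local} gives $m(\xi_a)>\xi_{a+1}$. The bracket is therefore at least $1$ for the upper sign and tends to $-\infty$ for the lower sign. Consequently,
\[
\hat K_{aa}\to\vp(0),\qquad \hat K_{a,a\pm1}=\pm e^{-(1+o(1))\Psi},\qquad |\hat K_{ab}|\le e^{-(2+o(1))\Psi}\quad(|a-b|\ge2).
\]

Multiply the first row and the first column of $\hat K$ by $e^{\Psi/2}$. For $a=1,\ldots,N-1$ in turn, scale column $a+1$ to make entry $(a,a+1)$ equal to $\kappa_a$, and row $a+1$ to make entry $(a+1,a)$ equal to $-\kappa_a$. All factors are positive and equal to $e^{(1/2+o(1))\Psi}$. Hence the diagonal entries tend to $+\infty$, and the entries with $|a-b|\ge2$ tend to $0$. This proves (iii). $\blacksquare$

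\subsection{Proofs of Theorem~\ref{thm.main} and Corollary~\ref{cor.chaos}}

\emph{Proof of Theorem~\ref{thm.main}.} By Theorem~\ref{thm.ladder}, some ladder \eqref{eq.ladder} reproduces the target with accuracy $\eta$. Let $p\ge1$ bound the degrees of its polynomials $f_a$, and let $B,\beta$ be given by Lemma~\ref{lem.red}. Fix a background from Lemma~\ref{lem.back}, with $\beta_1$ so large that the vector field
\begin{equation}\label{eq.field}
f(Y)+\bigl(\tilde K-\diag(\tilde K_{aa})\bigr)Y
\end{equation}
is within $1/(2\beta)$ of the ladder in $C^1(B)$, and $f_a'(Y_a)-\tilde K_{aa}<-2\beta$ on $B$. Put $\Omega=U\bar U$, and add at each site $\xi_a$ a group of mass $\ve\Omega_{aa}$.

\emph{Choice of masses and prejudices.} Let $\pi=(\pi_a)$ be polynomials of degree at most $p$ with small coefficients. By (ii), we can adjust the background masses, smoothly in $\pi$, so that the background alone satisfies
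\[
\la m(\xi_a+y)-\la m(\xi_a)=y+\pi_a(y)-\pi_a(0)+O(y^{p+1}).
\]
Since $\la<1$, we can then choose all prejudices, smoothly in $(\ve,\pi)$, so that \eqref{eq.groups} maps the state $(\xi,z)$ to $(\xi+\pi(0),z)$.

Write the state as $(\xi+y,z+\zeta)$. For $\zeta=0$, the change in the map caused by $\ve$ vanishes both when $\ve=0$ and when $y=0$. Hence
\[
y^+=y+\pi(y)+O(|y|^{p+1})+\ve G_1y+G_2\zeta,\qquad \zeta^+=\ve G_3y+G_4\zeta,
\]
where the matrices $G_i$ are smooth in $(y,\zeta,\ve,\pi)$. Their values at the origin are $C+K_0\Omega$, $K_1$, $K_2\Omega$ and $J$, respectively. Here $C$ is diagonal, and $C_{aa}$ is the derivative in $\ve$ of the splitting multiplier at site $a$.

\emph{Rescaling.} For small $\rho>0$, put
\[
\ve=\rho^{2p-1},\qquad y=\rho^2U^{-1}Y,\qquad\zeta=\ve\rho^2Z,
\]
and define $\pi$ by
\[
\pi_a(y_a)=\ve\rho^2U_{aa}^{-1}\bigl[f_a(Y_a)-(\tilde K_{aa}+C_{aa})Y_a\bigr].
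\]
The coefficient of $y_a^l$ in $\pi_a$ is $O(\rho^{2(p-l)+1})$, so $\pi=O(\rho)$. Also $|y|^{p+1}=O(\ve\rho^3)$ for bounded $Y$. The map becomes
\begin{equation}\label{eq.slowfast}
\begin{aligned}
Y^+&=Y+\ve\bigl[f(Y)-\diag(\tilde K_{aa})Y+UK_0\bar UY+UK_1Z+O(\rho)\bigr],\\
Z^+&=JZ+K_2\bar UY+O(\rho),
\end{aligned}
\end{equation}
with remainders estimated in $C^2$ on compact sets. The same expansion shows that the splitting multiplier at site $a$ is
\begin{equation}\label{eq.split}
1+\ve\bigl[f_a'(Y_a)-\tilde K_{aa}+O(\rho)\bigr].
\end{equation}
For $Y\in B$ and small $\rho$, this lies in $(0,1-\beta\ve)$. By (i), the splitting multipliers of the background groups stay bounded away from $1$ in modulus.

\emph{Finite populations.} For fixed $\rho$, the map depends smoothly on the proportions of the masses. For every sufficiently large $n$, we can therefore replace the masses by positive integers with sum $n$ while keeping \eqref{eq.slowfast}, \eqref{eq.split} and the bounds on the multipliers. The group model is then the restriction of \eqref{eq.model} to the subspace where each group holds a single opinion. Let agent~1 belong to the group at the first site.

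By (F2), for small $\rho$ the map \eqref{eq.slowfast} has a locally invariant graph over $B$, which is $C^1$-close to $Z=(I-J)^{-1}K_2\bar UY$. On this graph $Y^+=Y+\ve\tilde V(Y)$, where $\tilde V$ tends in $C^1(B)$ to the field \eqref{eq.field} as $\rho\to0$. Normal perturbations within the group subspace decay geometrically, with ratio bounded away from $1$. The complementary perturbations, which have zero sum in every group, are governed by the splitting multipliers and decay as $O(e^{-\beta k\ve})$. Finally, $Y_1$ is an affine function of $x_1$.

Lemma~\ref{lem.red} now shows that \eqref{eq.model} reproduces the target with accuracy $\eta$. By (F1), it does so for all nearby $u\in\R^n$. $\blacksquare$

\medskip
\emph{Proof of Corollary~\ref{cor.chaos}.} Let $X$ be the unit-time suspension flow of the product of $j$ copies of the torus automorphism $\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. Its time-one map uniformly expands a $j$-dimensional invariant bundle, which dominates an invariant complement. This property is $C^1$-open. Apply Theorem~\ref{thm.main} with $\eta$ so small that $T^q$ has the same property on $\M$.

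The normal directions are contracted. So along $\M$ there is a continuous field of cones in $\R^n$, containing the expanding bundle, that some iterate of $T$ maps strictly into itself and expands uniformly. These conditions extend to a forward invariant neighborhood of $\M$ and to all nearby $u$. This gives the bound on the singular values.

For $t$ close to $1/2$, the map $X^t$ moves every point by a distance bounded away from zero. Hence for small $\eta$ the map $T$ has no fixed point on $\M$, and no trajectory attracted to $\M$ can converge. $\blacksquare$

\section{Conclusions}

We have shown that prejudice and smooth homophily, each of which leads to convergence on its own, together allow arbitrarily complicated dynamics. For every kernel satisfying Assumption~\ref{as.kernel} and every common susceptibility in $(0,1)$, large populations with scalar opinions can robustly approximate any smooth flow on a closed manifold. Stability of the time-varying FJ model, even with reciprocity and self-confidence, therefore does not make a coevolving network predictable. A convergence theorem for these kernels has to restrict the population or its initial state, as Lemma~\ref{lem.conv} does.

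Our proof does not cover the initial condition $x(0)=u$ or kernels with exponential or heavier tails. It would also be useful to know how few agents suffice for chaos.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bates, P.W., Lu, K., and Zeng, C. (1998). Existence and persistence of invariant manifolds for semiflows in Banach space. \emph{Mem. Amer. Math. Soc.}, 135(645).

Chazelle, B. (2012). The dynamics of influence systems. \emph{Proc. 53rd FOCS}; arXiv:1204.3946.

Chazelle, B. and Wang, C. (2017). Inertial Hegselmann--Krause systems. \emph{IEEE Trans. Autom. Control}, 62; arXiv:1502.03332.

Cheng, V.H.L. (1979). A direct way to stabilize continuous-time and discrete-time linear time-varying systems. \emph{IEEE Trans. Autom. Control}, 24.

Chua, L.O., Komuro, M., and Matsumoto, T. (1986). The double scroll family. \emph{IEEE Trans. Circuits Syst.}, 33.

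DeGroot, M.H. (1974). Reaching a consensus. \emph{J. Amer. Statist. Assoc.}, 69.

Etesami, S.R. and Touri, B. (2026). Heterogeneous Hegselmann--Krause dynamics need not converge. arXiv:2610.20783.

Fenichel, N. (1971). Persistence and smoothness of invariant manifolds for flows. \emph{Indiana Univ. Math. J.}, 21.

Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations}, 31.

Friedkin, N.E. and Johnsen, E.C. (1999). Social influence networks and opinion change. \emph{Advances in Group Processes}, 16.

Gel'fand, I.M. and Dikii, L.A. (1975). Asymptotic behaviour of the resolvent of Sturm--Liouville equations and the algebra of the Korteweg--de Vries equations. \emph{Russian Math. Surveys}, 30.

Hegarty, P., Ognissanti, D., and Wedin, E. (2026). Non-convergence in heterogeneous Hegselmann--Krause dynamics: the bounded influence model. arXiv:2610.37246.

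Hegselmann, R. and Krause, U. (2002). Opinion dynamics and bounded confidence: models, analysis, and simulation. \emph{J. Artificial Societies and Social Simulation}, 5(3).

Hirsch, M.W., Pugh, C.C., and Shub, M. (1977). \emph{Invariant Manifolds}. Lecture Notes in Math. 583, Springer.

Kurz, S. and Rambau, J. (2011). On the Hegselmann--Krause conjecture in opinion dynamics. \emph{J. Difference Equ. Appl.}, 17; arXiv:1401.4383.

Nipp, K. and Stoffer, D. (2013). \emph{Invariant Manifolds in Discrete and Continuous Dynamical Systems}. European Mathematical Society.

Pol\'a\v cik, P. (1995). High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \emph{J. Differential Equations}, 119.

Proskurnikov, A.V. and Tempo, R. (2018). A tutorial on modeling and analysis of dynamic social networks. Part II. \emph{Annual Reviews in Control}, 45; arXiv:1801.06719.

Proskurnikov, A.V., Tempo, R., Cao, M., and Friedkin, N.E. (2017). Opinion evolution in time-varying social influence networks with prejudiced agents. \emph{IFAC-PapersOnLine}, 50(1); arXiv:1704.06900.

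Proskurnikov, A.V. and Zabarianska, I. (2026). Cycles of arbitrary period in multidimensional heterogeneous Hegselmann--Krause dynamics. arXiv:2611.21656.

Smale, S. (1976). On the differential equations of species in competition. \emph{J. Math. Biol.}, 3.

Smillie, J. (1984). Competitive and cooperative tridiagonal systems of differential equations. \emph{SIAM J. Math. Anal.}, 15.

Takens, F. (1981). Detecting strange attractors in turbulence. In \emph{Dynamical Systems and Turbulence, Warwick 1980}, Lecture Notes in Math. 898, Springer.

Touri, B. and Nedi\'c, A. (2014). Product of random stochastic matrices. \emph{IEEE Trans. Autom. Control}, 59.

Vakulenko, S.A. (2000). Dissipative systems generating any structurally stable chaos. \emph{Adv. Differential Equations}, 5.

Vanderbauwhede, A. (1989). Centre manifolds, normal forms and elementary bifurcations. \emph{Dynamics Reported}, 2.

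\endgroup
\end{document}
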